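\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Second-order resolvability of classical-quantum channels}
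\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel resolvability asks for the smallest codebook whose average output is close to a target state. We refine the rate formulas of Hayashi, Cheng and Gao to second order, for optimal codebooks and every classical-quantum channel with a finite input alphabet and a finite-dimensional output. For the worst input, the second-order term is given by an extremal channel dispersion. For a fixed i.i.d.~input, the limiting error is the value of a convex program over quantum Gaussian states, at every second-order rate except possibly zero. This gives the second-order term of the codebook size for all but at most countably many error levels, and for every error level if the output states are all invertible or all pure. For invertible output states we determine exactly when i.i.d.~random codebooks are second-order optimal. We also show that pinching with respect to the target state can reduce the second-order term by an arbitrarily large amount.
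\end{abstract}

\begin{IEEEkeywords}
Channel resolvability, classical-quantum channel, second-order asymptotics, quantum Gaussian state, pinching
\end{IEEEkeywords}

\section{Introduction}

In channel resolvability, one feeds a channel with a uniformly chosen codeword and tries to reproduce a prescribed output with as few codewords as possible. The classical problem originates in the work of Wyner \cite{Wyner} and of Han and Verd\'u \cite{HV}, and it underlies the analysis of identification and wiretap codes \cite{AD,Hay06}. Its exponents have been studied for random codebooks \cite{YC,Yassaee} and for optimal codebooks, which can behave differently \cite{HPW}. Watanabe and Hayashi \cite{WH} obtained the optimal second-order rate for a restricted class of classical channels.

For classical-quantum (CQ) channels, the covering method goes back to Ahlswede and Winter \cite{AW}. Random codebooks are now well understood. Shen, Gao and Cheng \cite{SGC} found the second-order rate of codebooks with independent and identically distributed (i.i.d.) entries, and exponents were obtained in \cite{CG,LQZ,CGLQ}. The converses in these papers concern the ensemble average, so they do not constrain the best codebook. For optimal codebooks, Hayashi, Cheng and Gao \cite{HCG} determined the first-order rate and proved the strong converse. Takahashi and Watanabe \cite{TW} later gave a deterministic construction at first order.

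The paper \cite{HCG} treats two settings. In the \emph{worst-input setting}, the output of every distribution on words of length $n$ has to be approximated, and the rate is the capacity. In the \emph{fixed-input setting}, the target is a tensor power $\rho^{\otimes n}$, and the rate is the least mutual information among the inputs that produce $\rho$. Its authors point out that their method does not reach the second order. Here we determine the term of order $\sqrt n$ in both settings.

For the worst input, we show that resolvability with error $\epsilon$ has the same second-order expansion as message transmission with error $1-\epsilon$ \cite{TT}. The remainder is $O(\log n)$ when the minimal dispersion is positive. We do not assume that the capacity-achieving input is unique.

The fixed input is the main subject of the paper. A codebook can choose the types of its codewords on the scale $n^{-1/2}$. This choice changes both the information carried by a codeword and the means of the collective observables of the output. In the limit these observables form a system of classical variables and harmonic oscillators. We prove that the optimal error converges to the value of a covering problem for Gaussian states of this system, at each second-order rate where this value is continuous. The only possible exception is the second-order rate zero. Under a nonsingularity condition, i.i.d.~codebooks attain this value if and only if no letter has relative entropy to $\rho$ below the first-order rate.

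The oscillators cannot be removed by pinching. Pinching with respect to the reference state does not affect the second order of hypothesis testing \cite{TH}, and the converse in \cite{HCG} uses a test that commutes with $\rho^{\otimes n}$. Example~\ref{ex} shows that no converse of this kind can give the second order of resolvability in general. We instead resolve the spectrum of $\rho^{\otimes n}$ only coarsely, and we remove the large eigenvalues of each codeword by a rank argument. The passage to Gaussian states uses ideas from the quantum central limit theorem \cite{GVV} and from quantum local asymptotic normality \cite{GJ,KG,FY}.

Section~\ref{S2} defines the problem and states the results. Section~\ref{S3} recalls the classical results and gives the example on pinching. Section~\ref{S4} proves both direct parts. Sections~\ref{S5} and~\ref{S6} prove the converses for the fixed input and the worst input. Section~\ref{S7} analyzes the Gaussian program, and Section~\ref{S8} discusses what remains open.

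{\bf Notations.} Logarithms are natural. A \emph{test} is an operator $0\le T\le\one$. The positive part of a Hermitian $A$ is $A_+$, so that $\Tr A_+=\max_T\Tr TA$, and $\frac12\|\rho-\sigma\|_1=\Tr(\rho-\sigma)_+$ for states. For a standard normal variable $\mathsf N$ and $v\ge0$, we put $Q_v(r):=\Pr[\sqrt v\,\mathsf N>r]$ and $Q:=Q_1$. The logarithm of a state is set to $0$ on its kernel, and $H(\rho):=-\Tr\rho\log\rho$.

\section{Formulation of Second-Order Resolvability and our results}\label{S2}

Throughout, $W:x\mapsto W_x$ maps a finite alphabet $\cX$ to states on a finite-dimensional space $\cH$. For a distribution $p$ and a codebook $\cC=(x_1,\dots,x_M)$, write $W(p):=\sum_xp(x)W_x$ and $W_\cC:=\frac1M\sum_iW_{x_i}$. As in \cite{HCG}, let
\[
\eps(p,W,M):=\min_{|\cC|=M}\tfrac12\|W_\cC-W(p)\|_1,\qquad \eps(W,M):=\sup_p\eps(p,W,M).
\]
We denote by $M_\epsilon(p,W)$ and $M_\epsilon(W)$ the least $M$ for which the respective error is at most $\epsilon$. The channel $W^{\otimes n}$ maps $x^n$ to $W_{x^n}:=W_{x_1}\otimes\cdots\otimes W_{x_n}$.

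Let $D(\tau\|\sigma):=\Tr\tau(\log\tau-\log\sigma)$ and $V(\tau\|\sigma):=\Tr\tau(\log\tau-\log\sigma)^2-D(\tau\|\sigma)^2$, when the support of $\sigma$ contains that of $\tau$. The mutual information and the conditional and unconditional information variances of an input $q$ are
\begin{gather*}
I(q):=\sum_xq(x)D(W_x\|W(q)),\qquad V_q:=\sum_xq(x)V(W_x\|W(q)),\\
U_q:=V_q+\sum_xq(x)\big(D(W_x\|W(q))-I(q)\big)^2 .
\end{gather*}
Theorems 1 and 2 of \cite{HCG} state that, for $0<\epsilon<1$, the exponential growth rates of $M_\epsilon(W^{\otimes n})$ and $M_\epsilon(p^{\otimes n},W^{\otimes n})$ are, respectively,
\[
C:=\max_qI(q)\qquad\text{and}\qquad I_*:=\min_{q:W(q)=W(p)}I(q).
\]
If the rate is zero, one codeword gives error zero. We exclude this trivial case.

\subsection{The worst input}

Let $\cQ_C$ be the set of inputs with $I(q)=C$, and let $V_{\min}$ and $V_{\max}$ be the extreme values of $V_q$ on $\cQ_C$.

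\begin{theorem}[Worst-Input Setting]\label{T1}
Let $C>0$ and $0<\epsilon<1$. Put $V_\epsilon:=V_{\max}$ if $\epsilon\le\frac12$ and $V_\epsilon:=V_{\min}$ otherwise. Then
\[
\log M_\epsilon(W^{\otimes n})=nC+\sqrt{nV_\epsilon}\,Q^{-1}(\epsilon)+o(\sqrt n).
\]
If $V_{\min}>0$, the remainder is $O(\log n)$.
\end{theorem}

\subsection{The fixed input}

Put $\rho:=W(p)$. Let $\cH_\rho$ be its support, and let $\cX_\rho$ be the set of letters whose states are supported in $\cH_\rho$. In this subsection operators act on $\cH_\rho$ and letters belong to $\cX_\rho$. Define
\[
D_x:=D(W_x\|\rho),\qquad \Lambda_x:=\log W_x-\log\rho,\qquad \fh:=\{O=O^\dagger\mid\Tr\rho O=0\}.
\]
The rate $I_*$ is the value of the linear program $\min\{\sum_xq(x)D_x\mid q\ge0,\ W(q)=\rho\}$. Let $\cQ$ be its polytope of minimizers. By linear programming duality, there is $O_*\in\fh$ with
\begin{equation}\label{dual}
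\Tr W_xO_*\le D_x-I_*\qquad(x\in\cX_\rho).
\end{equation}

\emph{The limit system.} Consider fields $F(O)$, linear in $O\in\fh$, with the Weyl relations
\begin{equation}\label{weyl}
e^{iF(O)}e^{iF(O')}=e^{-i\im\Tr\rho OO'}e^{iF(O+O')}.
\end{equation}
The fields with $[O,\rho]=0$ commute with all fields. They form $k_{\rm c}$ classical variables, and the remaining fields form $k_{\rm q}$ oscillators. The associated C*-algebra $\fA$ consists of the continuous functions, vanishing at infinity, from $\bR^{k_{\rm c}}$ to the compact operators on $L^2(\bR^{k_{\rm q}})$. We use the following standard facts; see \cite[Sec.~2]{DW}.
\begin{itemize}
\item The elements $\Op(f):=\int f(O)e^{iF(O)}dO$, $f\in L^1(\fh)$, form a dense $*$-subalgebra of $\fA$. Each strongly continuous representation of \eqref{weyl} gives a representation of $\fA$.
\item A bounded functional $\omega$ on $\fA$ extends canonically to the bidual, which contains $\one$ and the bounded Borel functions of each field. It is determined by its characteristic function $O\mapsto\omega(e^{iF(O)})$.
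\item If $B$ is a positive semidefinite Hermitian form whose imaginary part is the commutation form, then $\exp(i\lambda(O)-\frac12B(O,O))$ is the characteristic function of a state, for each real linear $\lambda$.
\end{itemize}
For Hermitian $\omega$, let $\|\omega_+\|$ be the supremum of $\omega(T)$ over tests $T\in\fA$. Tests in the bidual give the same supremum. For traceless Hermitian $m$, the displacement $\alpha_m$ multiplies characteristic functions by $e^{i\Tr mO}$. It preserves positivity and norms.

\emph{The target and the codewords.} The target is represented by the state $\Gamma$ with $\Gamma(e^{iF(O)})=e^{-\frac12\Tr\rho O^2}$. To a word of type $t$ we attach
\begin{equation}\label{local}
(m_n,\ell_n):=\sqrt n\sum_xt(x)\,(W_x-\rho,\ D_x-I_*).
\end{equation}
This pair lies in the closed convex cone $\cK$ generated by the finitely many pairs $(W_x-\rho,D_x-I_*)$. By \eqref{dual},
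\begin{equation}\label{cone}
\ell\ge\Tr mO_*\qquad\text{for all }(m,\ell)\in\cK .
\end{equation}
The parameter space for codewords is $\Theta:=\cQ\times\cK$. For families $A=(A_x)$ and $A'=(A'_x)$ of Hermitian operators, put
\[
B_q(A,A'):=\sum_xq(x)\big(\Tr W_xA_xA_x'-\Tr W_xA_x\,\Tr W_xA_x'\big),\qquad\Var_q(A):=B_q(A,A).
\]
A single operator is regarded as a constant family. For $q\in\cQ$ we have $\Var_q(\Lambda)=V_q$ and $\im B_q(O,O')=\im\Tr\rho OO'$. Also $\im B_q(\Lambda,O)=0$, because $\sum_xq(x)[W_x,\Lambda_x]=-[\rho,\log\rho]=0$. We can therefore adjoin one more classical variable $L$ and define, for $\theta=(q,m,\ell)\in\Theta$, a state $\Gamma_\theta$ by
\begin{equation}\label{gauss}
\Gamma_\theta(e^{iF(O)}e^{isL})=\exp\big(i\Tr mO+is\ell-\tfrac12\Var_q(O+s\Lambda)\big).
\end{equation}
The variable $L$ represents the centered and scaled information density. For a Borel function $\psi:\bR\to[0,1]$, define the positive functional $\Gamma^\psi_\theta(T):=\Gamma_\theta(T\psi(L))$ on $\fA$. We write $\Gamma_\theta^r$ when $\psi$ is the indicator of $(-\infty,r]$. The \emph{Gaussian program} is
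\begin{equation}\label{prog}
\sE(r):=\inf_\mu\Big\|\Big(\Gamma-\int\Gamma_\theta^r\,\mu(d\theta)\Big)_+\Big\|,
\end{equation}
where $\mu$ ranges over probability measures on $\Theta$. Allowing total mass less than one does not change the infimum. We define $\sE(\psi)$ in the same way.

\begin{theorem}[Fixed-Input Setting]\label{T2}
Let $I_*>0$. The function $\sE$ is nonincreasing, tends to $1$ at $-\infty$ and to $0$ at $+\infty$, and is continuous except possibly at $0$. At every continuity point $r$,
\[
\lim_{n\to\infty}\eps\big(p^{\otimes n},W^{\otimes n},\lfloor e^{nI_*+r\sqrt n}\rfloor\big)=\sE(r).
\]
Let $0<\epsilon<1$, and suppose that $\sE$ is not identically $\epsilon$ on an interval of positive length. This excludes at most countably many $\epsilon$. Then
\begin{equation}\label{exp}
\log M_\epsilon(p^{\otimes n},W^{\otimes n})=nI_*+r_\epsilon\sqrt n+o(\sqrt n),\qquad r_\epsilon:=\inf\{r\mid\sE(r)\le\epsilon\}.
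\end{equation}
\end{theorem}

We call $(W,p)$ \emph{nonsingular} if $\Var_q(\Lambda-O)>0$ for all $q\in\cQ$ and $O\in\fh$. The name is borrowed from a similar classical condition; see \cite{Yassaee}. The condition holds if all $W_x$ are invertible and $I_*>0$. Indeed, zero variance would then make $\log W_x-\log W_{x'}$ a scalar for all $x,x'$ in the support of $q$, and this forces $I(q)=0$.

An i.i.d.~codebook drawn from $q^{\otimes n}$ has the second-order coefficient $\sqrt{U_q}\,Q^{-1}(\epsilon)$ \cite{SGC}. The next theorem compares it with the optimum.

\begin{theorem}[Comparison with Random Coding]\label{T3}
Let $I_*>0$.
\begin{enumerate}
\item[(i)] For all real $r,R$ and every $O_*\in\fh$ satisfying \eqref{dual},
\begin{equation}\label{two}
Q_{\Tr\rho O_*^2}(R)-\max_{q\in\cQ}Q_{\Var_q(\Lambda-O_*)}(R-r)\ \le\ \sE(r)\ \le\ \min_{q\in\cQ}Q_{U_q}(r).
\end{equation}
\item[(ii)] If $D_x\ge I_*$ for all $x\in\cX_\rho$, or if all $W_x$ are pure, the upper bound is an equality. Then \eqref{exp} holds for all $\epsilon\in(0,1)$, with $r_\epsilon=\min_{q\in\cQ}\sqrt{U_q}\,Q^{-1}(\epsilon)$.
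\item[(iii)] If $(W,p)$ is nonsingular, \eqref{exp} holds for all $\epsilon\in(0,1)$. If in addition $D_x<I_*$ for some $x\in\cX_\rho$, the upper bound is strict for every $r$, and $r_\epsilon<\min_{q\in\cQ}\sqrt{U_q}\,Q^{-1}(\epsilon)$ for every $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

\section{Classical Channel Resolvability and Pinching}\label{S3}

For classical channels, Watanabe and Hayashi \cite[Theorem 2]{WH} proved the formula in Theorem~\ref{T3}(ii) when $D_x=I_*$ for every letter and the variances are positive. For the worst input, they assumed that every letter has relative entropy $C$ to the optimal output and that $V_{\min}>0$. Their two bounds \cite[Theorem 3]{WH} match when $V_{\min}=V_{\max}$. Our theorems contain these statements as special cases.

A CQ problem is often reduced to a commutative one by pinching. Let $\mathcal E_n$ be the pinching onto the eigenspaces of $\rho^{\otimes n}$. Let $M^{\rm pin}_{n,\epsilon}$ be the least size of a codebook with $\frac12\|\mathcal E_n(W_\cC)-\rho^{\otimes n}\|_1\le\epsilon$. A converse whose tests commute with $\rho^{\otimes n}$ is also a lower bound on $M^{\rm pin}_{n,\epsilon}$. The following example shows that this quantity has a different second-order term.

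\begin{exam}\label{ex}
Let $\psi_\pm$ be the qubit states with vectors $(2|0\rangle\pm|1\rangle)/\sqrt5$. Their average is $\tau={\rm diag}(\frac45,\frac15)$. On $\mathbb C^2\otimes\mathbb C^k$, take
\[
W_0=\psi_-\otimes\one/k,\qquad W_j=\psi_+\otimes|j\rangle\langle j|\quad(1\le j\le k),\qquad p(0)=\tfrac12,\quad p(j)=\tfrac1{2k}.
\]
Then $\rho=\tau\otimes\one/k$, $\cQ=\{p\}$, $D_0=H(\tau)$, $D_j=H(\tau)+\log k$ and $\sqrt{V_p}=\frac25\log4$. We claim that, for $0<\epsilon\le0.09$ and all large $k$,
\begin{equation}\label{sep}
\limsup_{n}\frac{\log M^{\rm pin}_{n,\epsilon}-nI_*}{\sqrt n}\le\frac{2\log4}5\,Q^{-1}(\epsilon),\qquad
\liminf_n\frac{\log M_\epsilon(p^{\otimes n},W^{\otimes n})-nI_*}{\sqrt n}\ge\frac{\log k}{16}.
\end{equation}

For the first bound, draw $n$ independent uniform signs, and reverse all of them if more than $n/2$ are positive. Put the letter $0$ at the negative positions and independent uniform letters from $\{1,\dots,k\}$ at the others. Let $P$ be the law of this word. Reversing the signs conjugates the output by $(\sigma_z\otimes\one)^{\otimes n}$, which is a function of $\rho^{\otimes n}$. Hence $\mathcal E_n(W^{\otimes n}(P))=\rho^{\otimes n}$. For each word in the support of $P$, the variable $\iota(W_{x^n}\|\rho^{\otimes n})$ of Section~\ref{S4} is a constant, at most $\frac n2\log k$, plus a sum of $n$ i.i.d.~variables with mean $H(\tau)$ and variance $V_p$. Approximate $W^{\otimes n}(P)$ by Corollary~\ref{C1} below, and apply the central limit theorem and the contractivity of $\mathcal E_n$.

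For the second bound, \eqref{dual} holds with $O_*=\beta\,\sigma_x\otimes\one$ and $\beta=\frac58\log k$. Here $\Tr\rho O_*^2=\beta^2$ and $\sqrt{\Var_p(\Lambda-O_*)}\le\sqrt{V_p}+0.6\beta$. Taking $R=\beta$ in \eqref{two} gives
\[
\sE(\beta/10)\ge Q(1)-Q\Big(\frac{0.9\beta}{\sqrt{V_p}+0.6\beta}\Big)\ \xrightarrow{k\to\infty}\ Q(1)-Q(1.5)>0.09 .
\]
The converse, Theorem~\ref{Tconv} below, now yields \eqref{sep}.
\end{exam}

\section{Direct part for CQ-Channel Resolvability}\label{S4}

\subsection{A one-shot covering lemma}

Let $\tau=\sum_jw_j|e_j\rangle\langle e_j|$ and $\sigma=\sum_ks_k|f_k\rangle\langle f_k|$ be states, with the support of $\sigma$ containing that of $\tau$. The Nussbaum--Szko{\l}a variable $\iota(\tau\|\sigma)$ takes the value $\log(w_j/s_k)$ with probability $w_j|\langle f_k|e_j\rangle|^2$ \cite{NS,Li,TH}. Its mean is $D(\tau\|\sigma)$ and its variance is $V(\tau\|\sigma)$. For tensor products it is a sum of independent variables.

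Following \cite{SGC}, we control by a second moment all of a codeword except the block where the information density is large on both sides. We use a smooth cutoff in place of their pinching. For $a(t)=\int\hat a(s)e^{ist}ds$ with $\hat a\in L^1(\bR)$, and invertible states $\sigma_x$, put
\begin{equation}\label{G}
S_x:=\int\hat a(s)\,\sigma_x^{-is}e^{is\log W_x}ds,\qquad G_x:=W_x-(\one-S_x)W_x(\one-S_x)^\dagger\le W_x .
\end{equation}
We write $G(P):=\sum_xP(x)G_x$.

\begin{lemma}\label{L1}
Suppose that $0\le a\le1$, that $a$ vanishes on $(\gamma,\infty)$, and that $\sigma_x$ takes at most $N$ values. Then $\Tr(W_x-G_x)=\bE\,(1-a(\iota(W_x\|\sigma_x)))^2$. For every state $\tau$, distribution $P$ and size $M$, some codebook satisfies
\[
\tfrac12\|W_\cC-\tau\|_1\le\Tr(\tau-G(P))_++(2+\|\hat a\|_1)\sqrt{Ne^\gamma/M}.
\]
\end{lemma}

\begin{proof}
In eigenbases of $W_x$ and $\sigma_x$, we have $\langle f_k|S_x|e_j\rangle=a(\log(w_j/s_k))\langle f_k|e_j\rangle$ whenever $w_j>0$. This gives the trace formula, and also
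\[
\|\sigma_x^{-1/2}S_xW_x\|_2^2=\sum_{j,k}a\big(\log\tfrac{w_j}{s_k}\big)^2\,\frac{w_j^2}{s_k}\,|\langle f_k|e_j\rangle|^2\le e^\gamma .
\]
Draw $x_1,\dots,x_M$ independently from $P$, and let $X_x=S_xW_xR_x$ with $\|R_x\|\le b$. For a value $\sigma$ of the reference state, put $X^\sigma_x:=X_x1[\sigma_x=\sigma]$. H\"older's inequality gives $\|A\|_1\le\|\sigma^{-1/2}A\|_2$ for every $A$. By independence,
\[
\bE\Big\|\frac1M\sum_i(X^\sigma_{x_i}-\bE X^\sigma_{x_i})\Big\|_1\le b\sqrt{P[\sigma_x=\sigma]\,e^\gamma/M}.
\]
The sum of the right sides over $\sigma$ is at most $b\sqrt{Ne^\gamma/M}$. Now $G_x=S_xW_x+(S_xW_x(\one-S_x)^\dagger)^\dagger$ and $\|S_x\|\le\|\hat a\|_1$. Hence some codebook has $\|G_\cC-G(P)\|_1\le(2+\|\hat a\|_1)\sqrt{Ne^\gamma/M}$, where $G_\cC:=\frac1M\sum_iG_{x_i}$. Finally, $\Tr(\tau-W_\cC)_+\le\Tr(\tau-G_\cC)_+$.
\end{proof}

\begin{cor}\label{C1}
Assign an invertible state $\sigma_t$ to each type $t$, and let $0\le\gamma=O(n)$. For every distribution $P$ on $\cX^n$ and every $M\ge n^{|\cX|+3}e^\gamma$,
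\[
\eps(P,W^{\otimes n},M)\le\max_{x^n:P(x^n)>0}\Pr\big[\iota(W_{x^n}\|\sigma_t^{\otimes n})>\gamma-1\big]+O(1/n).
\]
Here $t$ is the type of $x^n$, and the remainder does not depend on $P$.
\end{cor}

\begin{proof}
All these variables are at least $-R$ for some $0\le R=O(n)$. Let $a$ be the convolution of the indicators of $[-R-\frac12,\gamma-\frac12]$ and $[-\frac12,\frac12]$. It equals $1$ on $[-R,\gamma-1]$ and vanishes above $\gamma$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\hat a\|_1\le\sqrt{R+\gamma}$. Apply Lemma~\ref{L1} with $\tau=W^{\otimes n}(P)$ and $N\le(n+1)^{|\cX|}$.
\end{proof}

\subsection{The worst input}

We optimize over types as in the converse for channel coding \cite{PPV,TT}.

\begin{proof}[Proof of the part $\le$ in Theorem~\ref{T1}]
We may assume that the supports of the $W_x$ span $\cH$. All $q\in\cQ_C$ have the same output $\rho_*$, and $D(W_x\|\rho_*)\le C$ for all $x$ \cite{SW}. In particular $\rho_*$ is invertible. Put
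\[
\sigma_t:=\tfrac12(W(t)+\rho_*),\qquad d(t):=\sum_xt(x)D(W_x\|\sigma_t),\qquad v(t):=\sum_xt(x)V(W_x\|\sigma_t).
\]
Since $\sigma_t\ge\rho_*/2$, the function $v$ is Lipschitz. For the same reason, $\iota_t:=\iota(W_{x^n}\|\sigma_t^{\otimes n})$ is a sum of $n$ independent, uniformly bounded variables. Its mean is $nd(t)$ and its variance is $nv(t)$.

For every invertible state $\sigma$ we have $\sum_xt(x)D(W_x\|\sigma)=I(t)+D(W(t)\|\sigma)$, and convexity gives $D(W(t)\|\sigma_t)\le\frac12D(W(t)\|\rho_*)$. Let $\Delta(t)$ be the distance from $t$ to $\cQ_C$. Then, for some $c_0>0$,
\begin{equation}\label{quad}
C-d(t)\ge\sum_xt(x)\big(C-D(W_x\|\rho_*)\big)+\tfrac12D(W(t)\|\rho_*)\ge c_0\Delta(t)^2 .
\end{equation}
The last step uses Pinsker's inequality and Hoffman's error bound for polyhedra \cite{Hoffman}: the set $\cQ_C$ is cut out of the simplex by the linear conditions that $W(t)=\rho_*$ and that the first sum vanishes, so $\Delta(t)$ is at most a constant times their violation.

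Put $b:=Q^{-1}(\epsilon)$ and $\beta:=b\sqrt{V_\epsilon}=\max_{q\in\cQ_C}b\sqrt{V_q}$. Fix $\delta>0$ and take $\gamma=nC+(\beta+\delta)\sqrt n$. Consider types $t_n\to t$ along a subsequence. If $t\notin\cQ_C$, then $\Pr[\iota_{t_n}>\gamma-1]\to0$ by Chebyshev's inequality. If $t\in\cQ_C$, then $(\iota_{t_n}-nd(t_n))/\sqrt n$ converges in law to $\sqrt{V_t}\,\mathsf N$. The upper limit of the probability is then at most $Q_{V_t}(\beta+\delta/2)<\epsilon$; note that $\beta\ge0$ if $V_t=0$. By compactness, $\limsup_n\max_t\Pr[\iota_t>\gamma-1]<\epsilon$. Corollary~\ref{C1} gives the bound with remainder $o(\sqrt n)$.

Now let $V_{\min}>0$ and $\gamma=nC+\beta\sqrt n+\log n$. On a neighborhood of $\cQ_C$ we have $v(t)\ge V_{\min}/2$ and $b\sqrt{v(t)}\le\beta+c_1\Delta(t)$. There, \eqref{quad} gives
\[
nd(t)+b\sqrt{nv(t)}\le nC+\beta\sqrt n+c_1^2/(4c_0).
\]
The Berry--Esseen theorem then bounds $\Pr[\iota_t>\gamma-1]$ by $\epsilon-c_2(\log n)/\sqrt n$ for large $n$, with $c_2>0$ independent of $t$. Outside the neighborhood this probability is $O(1/n)$. Corollary~\ref{C1} gives the remainder $O(\log n)$.
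\end{proof}

\subsection{Gaussian limits}

We return to the fixed input and work on $\cH_\rho$. Given a word $x^n$ and a family $A$, let $F_n(A):=n^{-1/2}\sum_iA_{x_i}$, where the $i$th term acts on the $i$th factor. Put $O_\rho:=\log\rho+H(\rho)\one\in\fh$ and
\[
Y:=F(O_\rho),\qquad Y_n:=F_n(O_\rho),\qquad J_n:=F_n(O_\rho+\Lambda-I_*).
\]
The field $Y$ is classical, $J_n$ commutes with $W_{x^n}$, and
\begin{equation}\label{spec}
\rho^{\otimes n}=e^{\sqrt nY_n-nH(\rho)},\qquad W_{x^n}=e^{\sqrt nJ_n-nH(\rho)+nI_*}\ \text{ on the support of }W_{x^n}.
\end{equation}
We need the following form of the quantum central limit theorem \cite{GVV}. It is valid for any finite family of states $W_x$ on $\cH_\rho$.

\begin{lemma}\label{L2}
Fix $A^k=O_k+s_k(\Lambda-I_*)$ with $O_k\in\fh$ and $s_k\in\bR$, for $1\le k\le N$. Uniformly over words, with $t$ the type and $(m_n,\ell_n)$ as in \eqref{local},
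\[
\Tr W_{x^n}e^{iF_n(A^1)}\cdots e^{iF_n(A^N)}=e^{i\sum_k(\Tr m_nO_k+s_k\ell_n)}\,\Xi_t+O(n^{-1/2}),
\]
where $\Xi_t:=\exp\big(-\frac12\sum_kB_t(A^k,A^k)-\sum_{k<k'}B_t(A^k,A^{k'})\big)$ has modulus at most one. If $(t,m_n,\ell_n)\to\theta\in\Theta$, the limit is $\Gamma_\theta(\prod_ke^{iF(O_k)}e^{is_kL})$. Likewise, $\Tr\rho^{\otimes n}\prod_ke^{iF_n(O_k)}\to\Gamma(\prod_ke^{iF(O_k)})$.
\end{lemma}

\begin{proof}
The trace factorizes over positions. Replacing $A_x^k$ by $\bar A_x^k:=A_x^k-\Tr W_xA^k_x$ extracts the stated phase. The factor of a letter $x$ is then
\[
1-\frac1n\Big(\frac12\sum_k\Tr W_x(\bar A_x^k)^2+\sum_{k<k'}\Tr W_x\bar A_x^k\bar A_x^{k'}\Big)+O(n^{-3/2}).
\]
The product is $\Xi_t+O(n^{-1/2})$. Moreover, $\Xi_t=\exp(-\frac12\Var_t(\sum_kA^k)-i\sum_{k<k'}\im B_t(A^k,A^{k'}))$. This bounds the modulus, and it agrees with \eqref{weyl} and \eqref{gauss} when $t\in\cQ$. The last claim is the same computation for the single state $\rho$.
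\end{proof}

The next lemma transfers arbitrary tests to the limit. It is a variant of the representation theorem of Fujiwara and Yamagata \cite{FY}; see \cite{KLY} for a subsequential version. We include a proof because our perturbations are not Hermitian. Call a sequence of operators \emph{local} if
\[
K_n=\rho+Z/\sqrt n+Z'/n+o(1/n)\qquad\text{with }\Tr Z=0 .
\]

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(a)] For each local sequence, there is a bounded functional $\omega_K$ on $\fA$ with $\omega_K(e^{iF(O)})=\lim_n\Tr e^{iF_n(O)}K_n^{\otimes n}$.
\item[(b)] Given tests $T_n$ on $\cH_\rho^{\otimes n}$ for infinitely many $n$, there are a subsequence and tests $T^{(j)}\in\fA$ such that $\lim_n\Tr T_nK_n^{\otimes n}=\lim_j\omega_K(T^{(j)})$ for every local sequence.
\item[(c)] Let $m$ be traceless and Hermitian, and put $u:=\Tr\rho^{-1}m^2$. Then $\|\alpha_m\Gamma-\Gamma\|\le\sqrt{e^u-1}$, and $\alpha_m\Gamma(\one-T)\le\sqrt{e^u\,\Gamma(\one-T)}$ for every test $T\in\fA$.
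\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the space of operators $z$ with $\Tr\rho^{1/2}z=0$, with the inner product $\langle z,z'\rangle=\Tr z^\dagger z'$. The exponential vectors $e(z)$ are total in its symmetric Fock space and satisfy $\langle e(z),e(z')\rangle=e^{\langle z,z'\rangle}$. The Fock Weyl unitaries act by
\[
\cU(y)e(z)=e^{-\|y\|_2^2/2-\langle y,z\rangle}e(z+y).
\]
The operators $\cU(iO\rho^{1/2})$, $O\in\fh$, satisfy \eqref{weyl}. They define a representation $\pi$ of $\fA$. Set
\begin{equation}\label{omega}
\omega_K(S):=e^{\Tr Z'}\langle e(0),\pi(S)\,e(Z\rho^{-1/2})\rangle .
\end{equation}
Its characteristic function is $\exp(\Tr Z'+i\Tr ZO-\frac12\Tr\rho O^2)$, which is the limit of $(\Tr e^{iO/\sqrt n}K_n)^n$. This proves (a). For $Z=m$ and $Z'=0$ we get $\omega_K=\alpha_m\Gamma$, and (c) follows from \eqref{omega} by the Cauchy--Schwarz inequality.

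For (b), put $e_n(z):=(\rho^{1/2}+z/\sqrt n)^{\otimes n}$. Then $\langle e_n(z),e_n(z')\rangle\to e^{\langle z,z'\rangle}$. If $k_n=\rho^{1/2}+z/\sqrt n+z'/n+o(1/n)$ with $z\in\mathcal N$, expanding the squared norm shows that
\begin{equation}\label{vec}
\big\|k_n^{\otimes n}-e^{\Tr\rho^{1/2}z'}e_n(z)\big\|_2\to0 .
\end{equation}
Let $T_n$ act by left multiplication. The functions $\langle e_n(z),T_ne_n(z')\rangle$ are holomorphic in $(\bar z,z')$ and locally uniformly bounded. By Montel's theorem they converge along a subsequence. Since $0\le T_n\le\one$, the limit is $\langle e(z),Te(z')\rangle$ for a test $T$ on the Fock space.

Right multiplication by $e^{iF_n(O)}$ is unitary and commutes with $T_n$. By \eqref{vec} it maps $e_n(z)$ to $e^{-\|y\|_2^2/2-\langle y,z\rangle}e_n(z+y)+o(1)$, where $y=i\rho^{1/2}O$. Thus $T$ commutes with $\cU(y)$ for all $y\in i\rho^{1/2}\fh$. Araki's duality theorem \cite{Araki} states that the commutant of the Weyl unitaries of a real subspace is generated by the Weyl unitaries of its complement with respect to $\im\langle\cdot,\cdot\rangle$. Here the complement is $i\fh\rho^{1/2}$: the number $\Tr\rho^{1/2}O\rho^{1/2}O'$ is real, and each of the two spaces has half the real dimension of $\mathcal N$. Hence $T\in\pi(\fA)''$. By Kaplansky's density theorem and separability, $\pi(T^{(j)})\to T$ strongly for some tests $T^{(j)}\in\fA$.

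Finally, $\Tr T_nK_n^{\otimes n}=\langle e_n(0),T_n(K_n\rho^{-1/2})^{\otimes n}\rangle$. By \eqref{vec} this tends to $e^{\Tr Z'}\langle e(0),Te(Z\rho^{-1/2})\rangle=\lim_j\omega_K(T^{(j)})$.
\end{proof}

\subsection{The fixed input}

Let $\cZ$ be the space of real vectors $(\zeta_x)$ that sum to zero and vanish on the letters used by no $q\in\cQ$. Write $W(\zeta):=\sum_x\zeta_xW_x$ and $\zeta\cdot D:=\sum_x\zeta_xD_x$. For $\theta=(q,m,\ell)\in\Theta$ and $\zeta\in\cZ$, define
\[
\theta+\zeta:=(q,\ m+W(\zeta),\ \ell+\zeta\cdot D).
\]
This point belongs to $\Theta$. Indeed, adding to $\zeta$ a large multiple of a relative interior point of $\cQ$ makes it nonnegative and does not change $\sum_x\zeta_x(W_x-\rho,D_x-I_*)$. Let $\Sigma_q:={\rm diag}(q)-qq^{\mathsf T}$. For $q\in\cQ$, its range lies in $\cZ$.

\begin{theorem}[Direct Part of Fixed-Input Setting]\label{Tdir}
If $\liminf_n(\log M_n-nI_*)/\sqrt n>r$, then $\limsup_n\eps(p^{\otimes n},W^{\otimes n},M_n)\le\sE(r)$.
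\end{theorem}

\begin{proof}
We use only letters in $\cX_\rho$.

\noindent{\bf Step 1:} We reduce the problem to a single sequence of tests. Choose $\delta>0$ with $\log M_n\ge nI_*+(r+2\delta)\sqrt n$ for large $n$. Fix a large $R$ and a smooth, compactly supported $a_0:\bR\to[0,1]$ that equals $1$ on $[-R,r]$ and vanishes above $r+\delta$. Put $\psi:=1-(1-a_0)^2$. Define $G_{x^n}$ by \eqref{G}, with reference state $\rho^{\otimes n}$ and $a(t)=a_0((t-nI_*)/\sqrt n)$. Since $\|\hat a\|_1=\|\hat a_0\|_1$, Lemma~\ref{L1} bounds the error by $v_n+o(1)$, where $v_n:=\min_P\Tr(\rho^{\otimes n}-G(P))_+$. The minimax theorem gives tests $T_n$ with
\[
v_n=\Tr T_n\rho^{\otimes n}-c_n,\qquad c_n:=\max_{x^n}\Tr T_nG_{x^n}.
\]
Pass to a subsequence along which $v_n$ tends to its upper limit $v$, $c_n\to c$, and Lemma~\ref{L3}(b) holds. Then
\begin{equation}\label{vc}
v=\lim_j\Gamma(T^{(j)})-c .
\end{equation}

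\noindent{\bf Step 2:} We write averages of $G_{x^n}$ as integrals of tensor powers. Let
\[
u_x(s):=e^{-isI_*/\sqrt n}\rho^{-is/\sqrt n}e^{is\log W_x/\sqrt n},\qquad\text{so that}\quad\bigotimes_iu_{x_i}(s)=e^{-isY_n}e^{isJ_n}.
\]
With $\delta_0$ the point mass at zero, define the finite complex measures $\lambda:=\delta_0-\hat a_0(s)ds$ and $\nu:=\delta_0\otimes\delta_0-\lambda\otimes\bar\lambda$. Then
\begin{equation}\label{nu}
G_{x^n}=\int\bigotimes_iu_{x_i}(s)W_{x_i}u_{x_i}(s')^\dagger\,\nu(ds,ds'),\qquad\int e^{i(s-s')L}\,\nu(ds,ds')=\psi(L).
\end{equation}

Fix $\theta=(q,m,\ell)\in\Theta$, and write $(m,\ell)=\sum_xh_x(W_x-\rho,D_x-I_*)$ with $h\ge0$. For large $n$, $q_n:=q+(h-q\sum_xh_x)/\sqrt n$ is a distribution. Draw $x^n$ from $q_n^{\otimes n}$, let $t$ be its type, and put $\zeta_n:=\sqrt n(t-q_n)$. Then $t\to q$ in probability, $\zeta_n$ converges in law to $\zeta\sim N(0,\Sigma_q)$, and the pair \eqref{local} equals $(m+W(\zeta_n),\ell+\zeta_n\cdot D)$. For a real vector $\xi$, we have
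\[
\bE\Big[e^{i\xi\cdot\zeta_n}\bigotimes_iu_{x_i}(s)W_{x_i}u_{x_i}(s')^\dagger\Big]=K_n^{\otimes n},\qquad K_n:=\sum_xq_n(x)e^{i(\xi_x-\xi\cdot q_n)/\sqrt n}u_x(s)W_xu_x(s')^\dagger .
\]
Here $\|K_n\|_1\le1$. The operator $K_n$ is a smooth function of $n^{-1/2}$ with value $\rho$ at zero, and its derivative at zero has trace $i(s-s')\sum_xq(x)(D_x-I_*)=0$. So the sequence is local. Apply Lemma~\ref{L2} to the product $e^{-is'J_n}e^{is'Y_n}e^{iF_n(O)}e^{-isY_n}e^{isJ_n}$ and average over $x^n$. Since $Y$ is classical, we obtain
\begin{equation}\label{ident}
\omega_K(S)=\bE\big[e^{i\xi\cdot\zeta}\,\Gamma_{\theta+\zeta}(Se^{i(s-s')L})\big]
\end{equation}
for $S=e^{iF(O)}$, and therefore for all $S\in\fA$. In particular $\|\omega_K\|\le1$.

\noindent{\bf Step 3:} We concentrate the type distribution near $\theta$. Fix $\eta>0$ and let $\kappa(\zeta):=e^{-|\zeta|^2/(2\eta)}$. This is the average of $e^{i\xi\cdot\zeta}$ over a Gaussian vector $\xi$. By the definition of $c_n$,
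\[
\bE[\kappa(\zeta_n)\Tr T_nG_{x^n}]\le c_n\,\bE\kappa(\zeta_n).
\]
The left side is the integral of $\Tr T_nK_n^{\otimes n}$ against a fixed finite measure in $(\xi,s,s')$. We use Lemma~\ref{L3}(b) and dominated convergence, first in $n$ and then in $j$. With \eqref{nu} and \eqref{ident}, this gives
\begin{equation}\label{smooth}
\lim_j\frac{\bE[\kappa(\zeta)\Gamma^\psi_{\theta+\zeta}(T^{(j)})]}{\bE\kappa(\zeta)}\le c\qquad\text{for every }\theta\in\Theta .
\end{equation}
The law of $\zeta$ reweighted by $\kappa$ is a centered Gaussian on $\cZ$ with covariance at most $\eta\one_\cZ$. Thus $\zeta^\eta\sim N(0,\eta\one_\cZ)$ is distributed as the sum of such a variable and an independent Gaussian in $\cZ$. We average \eqref{smooth} over the latter and over an arbitrary probability measure $\mu$ on $\Theta$. Dominated convergence and \eqref{vc} yield
\[
v\le\Big\|\Big(\Gamma-\bE\int\Gamma^\psi_{\theta+\zeta^\eta}\,\mu(d\theta)\Big)_+\Big\| .
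\]

\noindent{\bf Step 4:} We remove the smoothing. By \eqref{gauss}, $\|\Gamma^\psi_{\theta+\zeta}-\alpha_{W(\zeta)}\Gamma^\psi_\theta\|\le\|\psi'\|_\infty|\zeta\cdot D|$. Hence
\[
v\le\Big\|\Big(\Gamma-\int\Gamma_\theta^\psi\,d\mu\Big)_+\Big\|+\bE\|\Gamma-\alpha_{W(\zeta^\eta)}\Gamma\|+\|\psi'\|_\infty\,\bE|\zeta^\eta\cdot D| .
\]
The last two terms vanish as $\eta\to0$, by Lemma~\ref{L3}(c). Since $\psi=1$ on $[-R,r]$, the first term is at most $\|(\Gamma-\int\Gamma^r_\theta d\mu)_+\|+\int\Gamma_\theta(1[L<-R])d\mu$. The resulting bound holds for the upper limit of the error. Let $R\to\infty$, and then take the infimum over $\mu$.
\end{proof}

\section{Converse for Channel Resolvability with fixed input}\label{S5}

\subsection{Duality and a rank inequality}

\begin{lemma}\label{L4}
Let $\psi:\bR\to[0,1]$ be continuous and vanish on a right half-line. Then $\sE(\psi)$ is attained by a measure of mass at most one, and
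\[
\sE(\psi)=\sup_{T\in\fA,\ 0\le T\le\one}\Big(\Gamma(T)-\sup_{\theta\in\Theta}\Gamma_\theta^\psi(T)\Big).
\]
\end{lemma}

\begin{proof}
Fix a test $T\in\fA$. Approximating $T$ in norm by elements $\Op(f)$ and using \eqref{gauss}, we see that $\Gamma_\theta(Te^{isL})$ is continuous in $\theta$. This is the Fourier transform of the positive measure $A\mapsto\Gamma_\theta(T1[L\in A])$. By L\'evy's continuity theorem, $\Gamma^\psi_\theta(T)$ is continuous in $\theta$.

It also vanishes at infinity. If $\|m\|\to\infty$, then $\Gamma_\theta(T)\to0$ by the Riemann--Lebesgue lemma and the compactness of $\cQ$. If $\theta\to\infty$ with $m$ bounded, then $\ell\to+\infty$ by \eqref{cone}, and $\Gamma_\theta(\psi(L))\to0$.

Thus $\Gamma(T)-\int\Gamma_\theta^\psi(T)d\mu$ is affine and continuous in each of $T$ and $\mu$, where $\mu$ ranges over the weak*-compact convex set of positive measures of mass at most one. Both claims follow from Sion's minimax theorem \cite{Sion}.
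\end{proof}

\begin{lemma}\label{L5}
Let $A\le\lambda\one$ be Hermitian with $\lambda\ge0$, and let $A'\ge0$ have rank at most $k$. Then $\Tr(A-A')_+\ge\Tr A_+-k\lambda$.
\end{lemma}

\begin{proof}
Order eigenvalues decreasingly. By Weyl's inequality, the $i$th eigenvalue of $A-A'$ is at least the $(i+k)$th eigenvalue of $A$. Sum the positive parts.
\end{proof}

\subsection{Second-order converse of fixed-input resolvability}

\begin{theorem}\label{Tconv}
If $\limsup_n(\log M_n-nI_*)/\sqrt n<r$, then $\liminf_n\eps(p^{\otimes n},W^{\otimes n},M_n)\ge\sE(r)$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ such that $\log M_n\le nI_*+(r-3\delta)\sqrt n$ for large $n$. Let $\cC_n$ be any codebook of size $M_n$, and let $\eps_n$ be its error. Sums over codewords count repetitions.

\noindent{\bf Step 1:} We deal with the letters outside $\cX_\rho$. The compression of such a $W_x$ to $\cH_\rho$ is a state on $\cH_\rho$ multiplied by a number in $[0,c]$, for a constant $c<1$. For the rest of this proof, $W_x$ denotes that state, and $D_x$ and $\Lambda_x$ are defined from it. The sets $\cQ$, $\cK$ and $\Theta$ keep their original meaning.

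Call a word \emph{good} if it has at most $n^{1/4}$ such letters. The compressed output of any other word has trace at most $c^{n^{1/4}}$. Restricting to tests on $\cH_\rho^{\otimes n}$, we get
\begin{equation}\label{good}
\eps_n\ge\Tr(\rho^{\otimes n}-\overline W)_+-o(1),\qquad\overline W:=\frac1{M_n}\sum_{x^n\in\cC_n\text{ good}}W_{x^n}.
\end{equation}
For a good word, the pair $(m_n,\ell_n)$ is within $O(n^{-1/4})$ of $\cK$.

\noindent{\bf Step 2:} We remove the large eigenvalues of the codewords. Fix smooth real functions $\phi_1,\dots,\phi_N$ with $\sum_j\phi_j^2\le1$, where $\phi_j$ is supported in an interval $[y_j-\delta,y_j]$. Fix a continuous nonincreasing $\chi$ that equals $1$ on $(-\infty,r-2\delta]$ and $0$ on $[r-\delta,\infty)$. Put
\[
\Phi_j:=\phi_j(Y_n),\qquad W_{x^n,j}:=W_{x^n}\,\chi(J_n-y_j),\qquad\overline W_j:=\frac1{M_n}\sum_{x^n\in\cC_n\text{ good}}W_{x^n,j}.
\]
By \eqref{spec}, $\Phi_j(\rho^{\otimes n}-\overline W_j)\Phi_j\le\lambda_j\one$, where $\lambda_j:=e^{\sqrt ny_j-nH(\rho)}$. Also by \eqref{spec}, the positive operator $W_{x^n}-W_{x^n,j}$ is supported on eigenvectors of $W_{x^n}$ with eigenvalue at least $\lambda_je^{nI_*+(r-2\delta)\sqrt n}$. Its rank is at most the reciprocal of this number. Hence $\overline W-\overline W_j$ has rank at most $e^{-\delta\sqrt n}/\lambda_j$.

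If $P_1,\dots,P_N$ are tests, so is $\sum_j\Phi_jP_j\Phi_j$. Together with Lemma~\ref{L5}, this gives
\[
\Tr(\rho^{\otimes n}-\overline W)_+\ge\sum_j\Tr\big(\Phi_j(\rho^{\otimes n}-\overline W)\Phi_j\big)_+\ge\sum_j\Tr\big(\Phi_j(\rho^{\otimes n}-\overline W_j)\Phi_j\big)_+-Ne^{-\delta\sqrt n}.
\]
By \eqref{good}, any tests $T_n$ therefore satisfy
\begin{equation}\label{red}
\eps_n\ge\sum_j\Tr\Phi_jT_n\Phi_j\rho^{\otimes n}-\max_{x^n\text{ good}}b_n(x^n)-o(1),\qquad b_n(x^n):=\sum_j\Tr\Phi_jT_n\Phi_jW_{x^n,j}.
\end{equation}
The right side does not depend on the codebook.

\noindent{\bf Step 3:} We construct the tests. Let $g(u):=\min\{1,\max\{u,0\}\}$. For $f\in L^1(\fh)$ with $f(-O)=\overline{f(O)}$, put
\[
T:=g(\Op(f)),\qquad T_n:=g\Big(\int f(O)e^{iF_n(O)}dO\Big).
\]
Tests $T$ of this form are norm dense among the tests in $\fA$. On $[-\|f\|_1,\|f\|_1]$, the function $g$ is a uniform limit of polynomials without constant term. Each $\phi_j$ has an integrable Fourier transform. Consequently $\Phi_jT_n\Phi_j$ is approximated in norm, uniformly in $n$, by finite sums of operators
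\begin{equation}\label{poly}
\int\hat\phi_j(s)\hat\phi_j(s')f(O_1)\cdots f(O_k)\ e^{isY_n}e^{iF_n(O_1)}\cdots e^{iF_n(O_k)}e^{is'Y_n}\,ds\,ds'\,dO_1\cdots dO_k,\qquad k\ge1,
\end{equation}
with coefficients independent of $n$. Lemma~\ref{L2} and dominated convergence apply to these integrals. In particular,
\begin{equation}\label{targ}
\sum_j\Tr\Phi_jT_n\Phi_j\rho^{\otimes n}\to\Gamma\Big(T\sum_j\phi_j(Y)^2\Big).
\end{equation}

\noindent{\bf Step 4:} With $\psi:=\chi(\cdot-\delta)$, we show that
\begin{equation}\label{words}
\limsup_n\max_{x^n\text{ good}}b_n(x^n)\le\sup_{\theta\in\Theta}\Gamma_\theta^\psi(T).
\end{equation}
Take maximizing words along a subsequence that attains the upper limit and whose types converge to some $q$. By \eqref{cone} and Step 1, $\ell_n$ is bounded below when $m_n$ is bounded. After passing to a further subsequence, one of three cases occurs.

Suppose first that $\|m_n\|\to\infty$. We have $b_n(x^n)\le\sum_j\Tr\Phi_jT_n\Phi_jW_{x^n}$. By Lemma~\ref{L2}, the expectation of \eqref{poly} in $W_{x^n}$ is, up to $o(1)$, the integral of a fixed integrable function against $\exp(i\Tr m_n(O_1+\dots+O_k+(s+s')O_\rho))$. The pairing between traceless Hermitian operators and $\fh$ is nondegenerate, so the Riemann--Lebesgue lemma gives $b_n(x^n)\to0$.

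Suppose next that $m_n$ converges and $\ell_n\to+\infty$. In the state $W_{x^n}$, the observable $J_n$ has bounded variance and mean $\ell_n+\Tr m_nO_\rho\to+\infty$. Hence $\Tr W_{x^n,j}\to0$, and again $b_n(x^n)\to0$.

Finally, suppose that $(m_n,\ell_n)\to(m,\ell)$. Then $(m,\ell)\in\cK$ by Step 1. Moreover $q$ is supported on $\cX_\rho$, and \eqref{local} gives $W(q)=\rho$ and $\sum_xq(x)D_x=I_*$. So $\theta=(q,m,\ell)\in\Theta$. Lemma~\ref{L2} and Step 3 yield
\[
\Tr\Phi_jT_n\Phi_jW_{x^n}e^{isJ_n}\to\Gamma_\theta\big(T\phi_j(Y)^2e^{is(L+Y)}\big)\qquad(s\in\bR).
\]
Both sides are Fourier transforms of positive measures, because $J_n$ commutes with $W_{x^n}$ and $L+Y$ is classical. By L\'evy's theorem, we may replace the exponential by the bounded continuous function $\chi(\cdot-y_j)$. Since $Y-y_j\ge-\delta$ where $\phi_j(Y)\ne0$,
\[
b_n(x^n)\to\sum_j\Gamma_\theta\big(T\phi_j(Y)^2\chi(L+Y-y_j)\big)\le\Gamma_\theta^\psi(T).
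\]
This proves \eqref{words}.

\noindent{\bf Step 5:} Combining \eqref{red}, \eqref{targ} and \eqref{words}, we obtain
\[
\liminf_n\eps_n\ge\Gamma\Big(T\sum_j\phi_j(Y)^2\Big)-\sup_\theta\Gamma^\psi_\theta(T).
\]
The $\phi_j$ can be chosen so that $\sum_j\phi_j^2=1$ on any given bounded interval. So the first term may be replaced by $\Gamma(T)$. Taking the supremum over $T$ and using Lemma~\ref{L4} gives $\liminf_n\eps_n\ge\sE(\psi)$. Since $\psi$ vanishes on $[r,\infty)$, we have $\sE(\psi)\ge\sE(r)$.
\end{proof}

\section{Converse for channel resolvability of worst input}\label{S6}

The converse in \cite{HCG} follows Han and Verd\'u \cite{HV} and counts the members of an identification code. Comparing two members by the triangle inequality costs a factor of two in the error, which would change the coefficient of $\sqrt n$. We keep the counting idea and the random subcodes of Ahlswede and Dueck \cite{AD}, but we compare one subcode directly with all small codebooks.

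Let $W\times q:=\sum_xq(x)|x\rangle\langle x|\otimes W_x$, and define $W(q)\times q$ in the same way with $W(q)$ in place of $W_x$. We use Cheng's coding theorem \cite[Theorem 1]{Cheng}: for every $q$, $N$ and test $T$, there is a transmission code with $N$ messages whose average error is at most
\begin{equation}\label{cheng}
\Tr(W\times q)(\one-T)+(N-1)\Tr(W(q)\times q)T .
\end{equation}

\begin{lemma}\label{L6}
Let $0<\delta<1$ and $\gamma:=\log\big(M(1+\log|\cX|)/\delta^4\big)$. For every $q$,
\[
\eps(W,M)\ge\Pr\big[\iota(W\times q\|W(q)\times q)\ge\gamma\big]-3\delta .
\]
\end{lemma}

\begin{proof}
Denote the probability by $s$. We first recall Li's test \cite{Li}. Write $W\times q=\sum_jw_j|e_j\rangle\langle e_j|$ with $0<w_1\le w_2\le\cdots$. Let $P_j$ be the spectral projection of $W(q)\times q$ on $[0,e^{-\gamma}w_j]$, and let $T$ project onto the span of the vectors $P_je_j$. Then $\Tr(W\times q)T\ge\sum_jw_j\|P_je_j\|^2=s$. The $j$th Gram--Schmidt vector of this family lies in the range of $P_j$, so $\Tr(W(q)\times q)T\le e^{-\gamma}$.

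Put $M':=\lfloor M\delta^{-2}\log|\cX|\rfloor+1$ and $N:=\lceil M'/\delta\rceil$. Then $(N-1)e^{-\gamma}\le\delta$. By \eqref{cheng}, there are $N$ codewords and a decoding POVM $(E_i)$ with average success probability at least $s-\delta$. Draw $M'$ messages independently and uniformly, and let $\cC'$ be the list of their codewords.

Fix a codebook $\cC$ of size $M$. The sum of the $E_i$ over the distinct messages drawn is a test. Its expected value on $W_{\cC'}$ is at least $s-\delta$, and its expected value on $W_\cC$ is at most $M'/N\le\delta$. Thus $\frac12\bE\|W_{\cC'}-W_\cC\|_1\ge s-2\delta$. Changing one message changes the trace distance by at most $1/M'$. By McDiarmid's inequality \cite{McD}, the distance is below $s-3\delta$ with probability at most $e^{-2\delta^2M'}<|\cX|^{-M}$.

There are $|\cX|^M$ codebooks $\cC$. Hence some $W_{\cC'}$ has distance at least $s-3\delta$ from all of them. Take the empirical distribution of this $\cC'$ as the input.
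\end{proof}

\begin{proof}[Proof of the part $\ge$ in Theorem~\ref{T1}]
Choose $q\in\cQ_C$ with $V_q=V_\epsilon$. Apply Lemma~\ref{L6} to $W^{\otimes n}$ and $q^{\otimes n}$, with $\delta=n^{-1/2}$. Since $D(W_x\|W(q))=C$ on the support of $q$, the variable $\iota$ is a sum of $n$ bounded i.i.d.~variables with mean $C$ and variance $V_\epsilon$. If $\log M\le nC+\sqrt{nV_\epsilon}\,Q^{-1}(\epsilon)-4\log n$, then
\[
\gamma\le nC+\sqrt{nV_\epsilon}\,Q^{-1}(\epsilon)-\log n+O(1).
\]
When $V_\epsilon>0$, the Berry--Esseen theorem gives $\Pr[\iota\ge\gamma]>\epsilon+3\delta$ for large $n$. When $V_\epsilon=0$, this probability is eventually one. In both cases $\eps(W^{\otimes n},M)>\epsilon$ for all such $M$.
\end{proof}

\section{Evaluation of the Gaussian program}\label{S7}

For $q\in\cQ$, let $\mu_q$ be the law of $(q,0,0)+\zeta$ with $\zeta\sim N(0,\Sigma_q)$. It describes an i.i.d.~codebook. By \eqref{gauss} and the law of total variance, the state $\int\Gamma_\theta\,d\mu_q$ restricts to $\Gamma$ on $\fA$ and gives $L$ the law $N(0,U_q)$.

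\begin{proof}[Proof of Theorem~\ref{T3}(i) and of the equality in (ii)]
The functional $\Gamma-\int\Gamma_\theta^r\,d\mu_q$ is positive and has mass $Q_{U_q}(r)$. This proves the upper bound. For the lower bound, use the test $1[F(O_*)>R]$. Its value on $\Gamma$ is the first term in \eqref{two}. Under $\Gamma_\theta$, the variable $F(O_*)-L$ is Gaussian with variance $\Var_q(\Lambda-O_*)$, and its mean is nonpositive by \eqref{cone}. The event $\{F(O_*)>R,\ L\le r\}$ implies $F(O_*)-L>R-r$. This proves (i).

Suppose that $D_x\ge I_*$ for all $x\in\cX_\rho$. Then $\ell\ge0$ on $\cK$, and $U_q=V_q$ on $\cQ$. The test $\one$ gives $\sE(r)\ge\min_qQ_{V_q}(r)$, which matches the upper bound. If all $W_x$ are pure, take $O_*=-O_\rho$. Then $\Var_q(\Lambda-O_*)=0$ and $U_q=\Tr\rho O_*^2$, so the two sides of \eqref{two} agree for $R=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Monotonicity is immediate. The limits at $\pm\infty$ follow from \eqref{two} with $R=r/2$. If $D_x\ge I_*$ for all $x\in\cX_\rho$, the formula just proved shows that $\sE$ is continuous away from $0$. Otherwise, pick $x$ with $D_x<I_*$. For $\delta>0$ and $m:=\delta(W_x-\rho)/(I_*-D_x)$, we have $(m,-\delta)\in\cK$. Translating $\mu$ by this pair gives
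\[
\sE(r)\le\sE(r-\delta)\le\sE(r)+\|\alpha_m\Gamma-\Gamma\| .
\]
By Lemma~\ref{L3}(c), $\sE$ is then continuous everywhere.

Theorems~\ref{Tdir} and~\ref{Tconv} give the limit of the error at continuity points. Under the hypothesis on $\epsilon$, we have $\sE(r)>\epsilon$ for $r<r_\epsilon$ and $\sE(r)<\epsilon$ for $r>r_\epsilon$. The same two theorems then give \eqref{exp}.
\end{proof}

The function $\min_qQ_{U_q}(r)$ takes no value in $(0,1)$ twice, so Theorem~\ref{T3}(ii) is now proved as well. For part (iii) we need one more lemma.

\begin{lemma}\label{L7}
Let $(W,p)$ be nonsingular, let $\theta\in\Theta$, and let $\psi$ be positive on a nonempty open interval. If $S_j\in\fA+\mathbb C\one$ are tests with $\Gamma^\psi_\theta(S_j)\to0$, then $\Gamma_\theta(S_j)\to0$.
\end{lemma}

\begin{proof}
Write $\theta=(q,m,\ell)$. Let $O_0\in\fh$ minimize $\Var_q(\Lambda-O)$, with minimum $v>0$. By orthogonality, $\Var_q(O+s\Lambda)=\Var_q(O+sO_0)+vs^2$. Hence \eqref{weyl} and \eqref{gauss} give
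\[
\Gamma_\theta(Se^{isL})=e^{is(\ell-\Tr mO_0)-vs^2/2}\ \Gamma_\theta\big(e^{isF(O_0)/2}\,S\,e^{isF(O_0)/2}\big),
\]
first for $S=e^{iF(O)}$ and then for all $S\in\fA+\mathbb C\one$. So the measure $A\mapsto\Gamma_\theta(S_j1[L\in A])$ has a Fourier transform bounded by $e^{-vs^2/2}$. Its density extends to an entire function $h_j$, and the $h_j$ are locally uniformly bounded. Each locally uniform limit of a subsequence vanishes on an interval, hence everywhere. By Montel's theorem, $h_j\to0$ locally uniformly. The measures are dominated by the law of $L$, so their total masses tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(iii)]
Suppose that $\sE(r_1)=\sE(r_2)=\epsilon>0$ with $r_1<r_2$. Choose distinct continuous functions with $1_{(-\infty,r_1]}\le\psi_1\le\psi_2\le1_{(-\infty,r_2]}$. Then $\sE(\psi_1)=\sE(\psi_2)=\epsilon$. Lemma~\ref{L4} gives a measure $\mu$ that attains $\sE(\psi_1)$. It also gives tests $T_j$ with $\Gamma(T_j)-c_j\to\epsilon$, where $c_j:=\sup_\theta\Gamma_\theta^{\psi_2}(T_j)$. Thus
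\[
c_j-o(1)=\Gamma(T_j)-\epsilon\le\int\Gamma_\theta^{\psi_1}(T_j)\,d\mu\le\int\Gamma_\theta^{\psi_2}(T_j)\,d\mu\le c_j .
\]
Along a subsequence, $\Gamma_\theta^{\psi_2-\psi_1}(T_j)\to0$ for $\mu$-almost every $\theta$. By Lemma~\ref{L7}, $\Gamma_\theta(T_j)\to0$ for these $\theta$, and the display gives $c_j\to0$. A second application of Lemma~\ref{L7} gives $\Gamma_\theta(T_j)\to0$ for every $\theta$. Hence $\Gamma(T_j)=\int\Gamma_\theta(T_j)d\mu_q\to0$, which contradicts $\epsilon>0$. Therefore \eqref{exp} holds for all $\epsilon\in(0,1)$.

Now assume also that $D_x<I_*$ for some $x$, so that $\sE$ is continuous. Suppose that $\sE(r)=Q_{U_q}(r)$ for some $r$ and some $q\in\cQ$. This number is positive, because $U_q\ge V_q>0$. Apply Lemma~\ref{L4} to continuous functions between the indicators of $(-\infty,r]$ and $(-\infty,r+1/j]$. We obtain tests $T_j$ with
\[
\Gamma(T_j)-c_j\ge Q_{U_q}(r)-o(1),\qquad c_j:=\sup_\theta\Gamma^r_\theta(T_j).
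\]
The left side is at most $\int\Gamma_\theta(T_j1[L>r])d\mu_q$. Hence $\int\Gamma_\theta((\one-T_j)1[L>r])d\mu_q\to0$. By Lemma~\ref{L7}, $\Gamma(\one-T_j)\to0$ along a subsequence. Averaging $\Gamma_\theta^r(T_j)$ over the translate of $\mu_q$ by any $(m,\ell)\in\cK$ gives
\[
c_j\ge1-Q_{U_q}(r-\ell)-\alpha_m\Gamma(\one-T_j).
\]
The last term tends to zero by Lemma~\ref{L3}(c), and $\ell$ can be arbitrarily negative. So $c_j\to1$, which contradicts $Q_{U_q}(r)>0$. The upper bound in \eqref{two} is therefore strict. Taking $r=\sqrt{U_q}\,Q^{-1}(\epsilon)$ and using the continuity of $\sE$ gives the strict bound on $r_\epsilon$.
\end{proof}

\section{Discussion}\label{S8}

We have refined both rate formulas of \cite{HCG} to second order, for finite input alphabets and finite-dimensional outputs. The two settings differ more at this order than at the first. The worst input is described by two dispersions. The fixed input is described by the joint Gaussian fluctuations of the information density and the collective output observables, and Example~\ref{ex} shows that observables which do not commute with the target can dominate the answer.

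Three questions remain. First, for pairs $(W,p)$ covered by neither part (ii) nor part (iii) of Theorem~\ref{T3}, we have not excluded that $\sE$ is constant on an interval at a level $\epsilon\in(0,1)$. At such a level, Theorems~\ref{Tdir} and~\ref{Tconv} only place the second-order coefficient in the closure of that interval. Second, the program \eqref{prog} is infinite-dimensional, and we have a closed form only in the cases of Theorem~\ref{T3}(ii). Third, our fixed-input proofs use compactness and give no rate of convergence.

\end{document}
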